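# Recovering Data Permutations in Colored Noise: What a Nonlinear Decoder Can Gain

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ordering of $n$ i.i.d. data points is to be recovered from an observation in Gaussian noise of known covariance. This paper determines how far the optimal decoder can improve on the best linear decoder (an affine map followed by sorting). The data have a fixed bounded density $f$ with variance $v<\infty$ and Fisher information $J\le\infty$. First, for $J<\infty$ and arbitrary covariances, both error probabilities are found to first order whenever $n\to\infty$ and the errors vanish. Their largest limiting ratio is exactly $\sqrt{vJ}$. Second, the ratio is shown to be bounded over all dimensions and covariances if and only if $J<\infty$. If $J=\infty$, as for uniform or exponential data, there are covariances along which the optimal error tends to $0$ and the best linear error tends to $1$. Third, when the average of the noise entries is uncorrelated with their differences, the threshold drops to a quarter of a derivative. For such noise, plain sorting is first-order optimal as the error vanishes if $\sqrt f$ is $1/4$-Hölder in $L^2$. Otherwise the same separation occurs for suitable circulant covariances.

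## I. Introduction

A system that ranks noisy measurements usually estimates the data linearly and sorts the estimate. This is cheap, whereas the optimal decoder compares $n!$ hypotheses. It is therefore useful to know how much the cheap method loses.

Jeong, Dytso and Cardone [1] expressed the error probability of a linear decoder for any noise covariance. For isotropic noise of standard deviation $\sigma$, they showed that the error is asymptotically linear in $\sigma$ as $\sigma\to0$ with $n$ fixed, and they computed the slope. In that case sorting is optimal [2], so any improvement must come from colored noise.

We show that the possible improvement depends on the smoothness of the data density $f$, which is assumed bounded and of finite variance $v$. Let $J$ be its Fisher information and let $H(h)=\|\sqrt{f(\cdot-h)}-\sqrt f\|_2$. The *gain* is the best linear error probability divided by the optimal one.

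| Covariances allowed | The gain is bounded over all $n$ | Largest limiting gain in that case ($n\to\infty$, vanishing error) |
|---|---|---|
| Bounded condition number | always | $1$ |
| The all-ones vector is an eigenvector | iff $H(h)=O(\lvert h\rvert^{1/4})$ | $1$ |
| All | iff $J<\infty$ | $\sqrt{vJ}$ |

Whenever a condition in the table fails, the class contains covariances along which the optimal decoder succeeds and every linear decoder fails, with probabilities tending to one.

Section II sets up the problem. Section III treats arbitrary covariances, and Section IV treats the two restricted classes. The longer proofs are in the appendices.

### A. Related work

Portnoy [6] studied when linear predictors maximize the probability of a correct ordering. For Gaussian data, the covariances that make a linear decoder exactly optimal were characterized in [3]. That paper asks how linear and optimal decoders compare for other covariances, and what happens for non-Gaussian data. The journal version [4] of [1] (see also [5]) obtains rates in colored noise for a simple linear decoder, and we claim no novelty for the slope of sorting at fixed $n$. Our contributions are matching bounds over all decoders and over all linear decoders, with the covariance free to vary with $n$, and the two smoothness thresholds.

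Several ideas come from location estimation, where $vJ$ is the classical inefficiency of the sample mean. The roles of $J$ and $H$ in detecting and estimating translations are developed in [7]–[9]. Our converse integrates binary testing errors in the manner of Ziv and Zakai [10]. Our decoders use a one-step correction [11] and the score of a deliberately smoothed density [12].

## II. Notation and Framework

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\mathbf e_k$ for the standard basis vectors, $\mathbf 1$ for the all-ones vector, and $\bar x$ for the average of the entries of $\mathbf x$. The standard Gaussian tail function is $Q$, and TV is total variation distance. Constants $C$ may depend on $f$ and may change from line to line. Limits are taken along sequences of problems with $f$ fixed, and $\sim$ means that the ratio tends to one.

We observe $\mathbf Y=\mathbf X+\mathbf N$. The entries of $\mathbf X\in\mathbb R^n$ are i.i.d. with density $f\le M$, variance $v<\infty$ and, without loss of generality, mean zero. The noise $\mathbf N\sim\mathcal N(\mathbf 0,K)$ is independent of $\mathbf X$. The matrix $K$ may be singular, but we exclude the trivial case $K\propto\mathbf 1\mathbf 1^T$. Put
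$$a=\int f^2,\qquad J=\int \frac{(f')^2}{f},$$
with $J=\infty$ if $f$ is not absolutely continuous. Recall that $vJ\ge1$, with equality only for Gaussian $f$, and that $H(h)\le |h|\sqrt J/2$.

A decoder errs if its output is not the ordering of $\mathbf X$. A linear decoder sorts $A\mathbf Y+\mathbf b$, for any $A$ and $\mathbf b$, breaking ties by index. Let $P_{\rm opt}$ and $P_{\rm lin}$ be the infimal error probabilities over all decoders and over linear decoders. Let $P_{\rm sort}$ be the error probability of sorting $\mathbf Y$.

For a covariance matrix $\Sigma$, define
$$d_{ij}(\Sigma)=\sqrt{\Sigma_{ii}+\Sigma_{jj}-2\Sigma_{ij}},\qquad S(\Sigma)=\sum_{i<j}d_{ij}(\Sigma),\qquad \Lambda(\Sigma)=a\sqrt{\frac2\pi}\,S(\Sigma).$$
The density of $X_i-X_j$ is continuous and takes its maximum value $a$ at zero. Sorting misorders $i$ and $j$ only if $X_i-X_j$ lies between $0$ and $N_j-N_i$. Hence
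$$P_{\rm opt}\le P_{\rm lin}\le P_{\rm sort}\le\Lambda(K).\tag{1}$$
The spacing densities in [1, Theorem 2] sum to $n(n-1)a$. That theorem therefore says that $P_{\rm sort}\sim\Lambda(\sigma^2I)$ as $\sigma\to0$ with $n$ fixed.

Finally, for $\theta>0$ let
$$B_\theta=K(K+\theta I)^{-1},\qquad \Sigma_\theta=\theta B_\theta .$$
The linear minimum mean square error (LMMSE) estimate is $\tilde{\mathbf X}=\mathbf Y-B_v\mathbf Y$, and its error covariance is $\Sigma_v$. Comparing eigenvalues gives
$$\Lambda(\Sigma_\theta)\le\Lambda(\Sigma_{\theta'})\le\sqrt{\theta'/\theta}\,\Lambda(\Sigma_\theta),\qquad \theta\le\theta'.\tag{2}$$

## III. Probability of Error with Arbitrary Covariance

### A. Low Noise Asymptotic

Here low noise means that the error probability vanishes. The matrix $K$ itself need not be small. The following result is proved in Appendix B.

**Theorem 1.** *Let $n\to\infty$, with $K$ depending arbitrarily on $n$.*

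*(a) $P_{\rm lin}\to0$ if and only if $\Lambda(\Sigma_v)\to0$. In that case*
$$P_{\rm lin}\sim\Lambda(\Sigma_v),$$
*and sorting the LMMSE estimate attains this asymptotic.*

*(b) Suppose $J<\infty$. Then $P_{\rm opt}\to0$ if and only if $\Lambda(\Sigma_{1/J})\to0$. In that case*
$$P_{\rm opt}\sim\Lambda(\Sigma_{1/J}).$$

Thus, to first order, the whole benefit of nonlinear decoding is to replace $v$ by $1/J$.

The extremal example is a common interference received with slightly unequal gains. For even $n$ and $\kappa>0$, let
$$u_k=(-1)^k,\qquad \mathbf w=\mathbf 1+\kappa\mathbf u,\qquad \mathbf N=T\mathbf w,\quad T\sim\mathcal N(0,1).\tag{3}$$

**Corollary 1.** *If $J<\infty$, $n\to\infty$ and $P_{\rm opt}\to0$, then*
$$\limsup \frac{P_{\rm lin}}{P_{\rm opt}}\le\sqrt{vJ}.$$
*The ratio tends to $\sqrt{vJ}$ for the noise (3) with $\kappa=o(n^{-3/2})$.*

*Proof.* The bound follows from Theorem 1 and (2). For (3), $\Sigma_\theta=\theta\mathbf w\mathbf w^T/(\theta+|\mathbf w|^2)$. Only the $n^2/4$ pairs of opposite parity contribute to $S$, and they contribute equally. For $\kappa\to0$,
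$$S(\Sigma_\theta)=\frac{n^2}{4}\cdot2\kappa\sqrt{\frac{\theta}{\theta+n(1+\kappa^2)}}\sim\frac{\sqrt\theta}{2}\,\kappa n^{3/2}.\tag{4}$$
Apply this with $\theta=v$ and $\theta=1/J$. ∎

### B. Bounded Gain and Failure of Linear Decoders

The next result, proved in Appendix C, shows that finite Fisher information is exactly the condition for a bounded gain.

**Theorem 2.** *(a) Suppose $H(h)=O(|h|^\beta)$ for some $\beta\in(0,1]$. Then there is $C=C(f,\beta)$ such that, for all $n$ and $K$,*
$$P_{\rm lin}\le C\,n^{(1-\beta)/(2\beta)}P_{\rm opt}.$$
*In particular, $P_{\rm lin}\le CP_{\rm opt}$ if $J<\infty$.*

*(b) If $J=\infty$, there is a sequence of noises of the form (3) along which $P_{\rm opt}\to0$ and $P_{\rm lin}\to1$.*

**Example 1.** The largest limiting gain in Corollary 1 is $1$ for Gaussian data, $\pi/3$ for logistic data and $\sqrt2$ for Laplace data. ⋄

**Example 2.** For uniform and exponential data, the largest gain in even dimension $n$ is $\Theta(\sqrt n)$. The upper bound is Theorem 2(a), since $H(h)^2=O(|h|)$.

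For the lower bound, translate the support to start at zero and take (3) with $\kappa\le1/2$. The estimate $\hat T=\min_kY_k/w_k$ satisfies $0\le\hat T-T\le2\min_kX_k$. Sorting $\mathbf Y-\hat T\mathbf w$ therefore misorders $i$ and $j$ only if
$$|X_i-X_j|\le4\kappa\min_{k\ne i,j}X_k.$$
This has probability $O(\kappa/n)$, so $P_{\rm opt}=O(\kappa n)$. For $\kappa=n^{-2}$, Theorem 1(a) and (4) give $P_{\rm lin}=\Theta(\kappa n^{3/2})$, as required.

Taking instead $\kappa=n^{-5/4}$ gives $P_{\rm opt}=O(n^{-1/4})$, while $P_{\rm lin}\to1$ by Lemma 5 in Appendix A. ⋄

## IV. Balanced and Well-Conditioned Noise

### A. Balanced Noise

In (3), the average noise $\bar N$ reveals the differences $N_i-N_j$. We call the noise *balanced* if $\bar N$ is uncorrelated with all these differences, that is, if $\mathbf 1$ is an eigenvector of $K$. Isotropic and circulant covariances are balanced. The following result is proved in Appendix D.

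**Theorem 3.** *(a) Suppose $H(h)=O(|h|^{1/4})$. Then $P_{\rm sort}\le CP_{\rm opt}$ for all $n$ and all balanced $K$. Along every balanced sequence with $P_{\rm opt}\to0$,*
$$P_{\rm opt}\sim P_{\rm sort}\sim\Lambda(K).$$

*(b) For every other $f$, there is a sequence of circulant covariances along which $P_{\rm opt}\to0$ and $P_{\rm lin}\to1$.*

**Remark 1.** The exponent $1/4$ comes from the quadratic slope in [1]. Noise begins to disturb the ordering at size $n^{-2}$. A shift of that size is detectable from $n$ samples when $nH(n^{-2})^2$ is large.

**Example 3.** Every density of bounded variation falls under (a), because $H(h)^2\le\|f(\cdot-h)-f\|_1=O(|h|)$. For $0<\beta<1/4$ and small $c>0$, the Weierstrass density
$$f(x)=1+c\sum_{m\ge1}2^{-\beta m}\cos(2^{m+1}\pi x),\qquad 0\le x\le1,$$
falls under (b). Indeed, the shift $h=2^{-m-1}$ reverses the sign of the $m$-th term. Parseval's identity then gives $H(h)^2\ge c'h^{2\beta}-O(h)$ with $c'>0$. ⋄

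### B. Well-Conditioned Noise

The covariances that prove Theorems 2(b) and 3(b) are singular, but they can be made positive definite by adding $\rho^2I$ with $\rho=\rho_n$ small enough. This cannot lower $P_{\rm lin}$. It also changes $P_{\rm opt}$ arbitrarily little: as $\rho\to0$, the vector $\mathbf X+\rho\mathbf Z$, with $\mathbf Z$ standard Gaussian, converges to $\mathbf X$ in total variation and has the same ordering with probability tending to one.

A large condition number, however, is necessary. This is shown in Appendix E.

**Proposition 1.** *Fix $c\ge1$. For every $f$, the conclusions of Theorem 3(a) hold for the class of covariances with condition number at most $c$, with $C=C(f,c)$.*

In particular, no first-order gain appears when $n$ is fixed and a fixed positive definite covariance is scaled to zero.

## Appendix A: Ancillary Results

For a pair $i<j$, write $\mathbf e=\mathbf e_i-\mathbf e_j$ and $D=X_i-X_j$. Put $\varepsilon(\Sigma)=\max_k\sqrt{\Sigma_{kk}}$. If $\mathbf W$ has covariance $\Sigma$, the triangle inequality gives
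$$\sqrt{\operatorname{Var}(W_k-\bar W)}\le\frac1n\sum_l d_{kl}(\Sigma).\tag{5}$$
Since $\Sigma_\theta\preceq\theta I$, it follows that
$$\varepsilon(\Sigma_\theta)\le\sqrt{\theta/n}+S(\Sigma_\theta)/n.\tag{6}$$

Completing the square shows that, for all $\mathbf p,\mathbf g\in\mathbb R^n$,
$$\theta|\mathbf g|^2+(\mathbf p+\mathbf g)^TK(\mathbf p+\mathbf g)\ge\mathbf p^T\Sigma_\theta\mathbf p,\tag{7}$$
with equality at $\mathbf g=-B_\theta\mathbf p$. Thus $\boldsymbol\gamma=B_\theta\mathbf e$ and $d=d_{ij}(\Sigma_\theta)$ satisfy
$$\theta\boldsymbol\gamma=K(\mathbf e-\boldsymbol\gamma),\qquad \theta|\boldsymbol\gamma|^2+(\mathbf e-\boldsymbol\gamma)^TK(\mathbf e-\boldsymbol\gamma)=d^2,\qquad \theta\|\boldsymbol\gamma\|_\infty\le\varepsilon(\Sigma_\theta)d.\tag{8}$$
The last bound is Cauchy–Schwarz for the form $\Sigma_\theta$.

We also use a *scaling argument*. Adding independent noise cannot lower $P_{\rm opt}$ or $P_{\rm lin}$, because conditionally on that noise it is a fixed offset. Let $P$ be either probability, and let $\Sigma$ stand for $K$ or for $\Sigma_\theta$. Along the ray $tK$, $t>0$, the quantity $\Lambda(\Sigma)$ increases continuously from zero. So if $P\ge\Lambda(\Sigma)/2$ at the points of the ray where $\Lambda(\Sigma)\le\eta$, then on the whole ray
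$$P\ge\tfrac12\min\{\eta,\Lambda(\Sigma)\}.\tag{9}$$

### A. A family of decoders

Call $\psi\in C^2(\mathbb R)$ *admissible* if $\psi'$ and $\psi''$ are bounded and
$$\mathbb E\psi(X_1)=0,\qquad \mathbb E\psi'(X_1)=1,\qquad \theta:=\mathbb E\psi(X_1)^2\in(0,v].$$
The identity is admissible, with $\theta=v$. By [13, Theorem 4.2], $J$ is the supremum of $(\mathbb E\psi'(X_1))^2/\mathbb E\psi(X_1)^2$ over compactly supported $C^1$ functions with nonzero denominator, also when $J=\infty$. Smoothing, centering and scaling such functions shows that, for every $\eta>0$, some admissible $\psi$ has $\theta\le1/J+\eta$.

Given an admissible $\psi$, applied entrywise, consider the decoder that sorts
$$\hat{\mathbf X}=\mathbf Y-B_\theta\big(B_v\mathbf Y+\psi(\tilde{\mathbf X})\big).\tag{10}$$
When $\psi$ is the identity, $\hat{\mathbf X}=\tilde{\mathbf X}$.

**Lemma 1.** *Fix an admissible $\psi$. If $n\to\infty$ and $S(\Sigma_v)=O(1)$, the decoder (10) has error probability at most $(1+o(1))\Lambda(\Sigma_\theta)$. Moreover, $P_{\rm lin}\le C\Lambda(\Sigma_v)$ for all $n$ and $K$.*

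*Proof.* Constants may depend on $\psi$. Fix a pair, take $\boldsymbol\gamma$ and $d$ as in (8), and put $\varepsilon=\varepsilon(\Sigma_v)\ge\varepsilon(\Sigma_\theta)$. The pair is misordered only if $D$ lies between $0$ and $-G$, where
$$G=\mathbf e^T(\hat{\mathbf X}-\mathbf X)=\mathbf e^T\mathbf N-\boldsymbol\gamma^T\big(B_v\mathbf Y+\psi(\tilde{\mathbf X})\big).$$

*Step 1: removing the dependence of $G$ on $D$.* Since $|B_v\mathbf e_k|\le\varepsilon/\sqrt v$, (8) gives
$$|\partial G/\partial X_k|\le C\big(|\boldsymbol\gamma|\,|B_v\mathbf e_k|+|\gamma_k|\big)\le C\varepsilon d=:\ell.$$
Suppose $\ell\le1/2$. Let $G_0$ be $G$ with $X_i$ and $X_j$ set to zero, so that $G_0$ is independent of $(X_i,X_j)$. Then $|G-G_0|\le\ell(|D|+2|X_j|)$.

If the pair is misordered, then $|D|\le|G|$, and hence $|D|\le2|G_0|+2|X_j|$. So $D$ lies either between $0$ and $-G_0$, or within $\ell(2|G_0|+4|X_j|)$ of $-G_0$. The first event has probability at most $a\mathbb E|G_0|$. Conditioning on everything but $X_i$ bounds the second by $2M\ell\,\mathbb E(2|G_0|+4|X_j|)$. Since $\mathbb E|G_0|\le\mathbb E|G|+C\ell$,
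$$\Pr(i,j\text{ misordered})\le a\mathbb E|G|+C\varepsilon d\,(1+\mathbb E|G|).\tag{11}$$
For $\ell>1/2$ this bound is trivial.

If $\psi$ is the identity, then $\mathbb E|G|\le d\le\sqrt{2v}$ and $\varepsilon\le\sqrt v$. Summing (11) over pairs proves the second claim.

*Step 2: evaluating $\mathbb E|G|$.* Let $\boldsymbol\Delta=\tilde{\mathbf X}-\mathbf X=\mathbf N-B_v\mathbf Y$. Then
$$G=\big[(\mathbf e-\boldsymbol\gamma)^T\mathbf N-\boldsymbol\gamma^T\psi(\mathbf X)\big]-\boldsymbol\gamma^T\mathbf r,\qquad r_k=\psi(X_k+\Delta_k)-\psi(X_k)-\Delta_k.$$
By (8), the bracket is centered with variance $d^2$. By (6) and (8), $\varepsilon\to0$ and $\|\boldsymbol\gamma\|_\infty=o(d)$. Lindeberg's theorem and uniform integrability show that the bracket has mean absolute value $(\sqrt{2/\pi}+o(1))d$, uniformly over pairs.

Taylor's formula gives
$$\big|r_k-(\psi'(X_k)-1)\bar\Delta\big|\le C|\Delta_k-\bar\Delta|+C\bar\Delta^2.$$
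The variables $\psi'(X_k)-1$ are i.i.d., centered and bounded. Also,
$$\mathbb E\bar\Delta^2\le\frac vn,\qquad \mathbb E|\boldsymbol\Delta-\bar\Delta\mathbf 1|^2=\frac1n\sum_{k<l}d_{kl}(\Sigma_v)^2=O(1/n).$$
Cauchy–Schwarz and $\|\boldsymbol\gamma\|_1\le\sqrt n|\boldsymbol\gamma|$ now give $\mathbb E|\boldsymbol\gamma^T\mathbf r|=O(|\boldsymbol\gamma|/\sqrt n)=o(d)$. Summing (11) proves the first claim. ∎

### B. Lower bounds for arbitrary decoders

Given a decoder and a pair, let $q(x,\delta)$ be the probability that the pair is misordered when $X_j=x$ and $X_i=x+\delta$.

**Lemma 2.** *Consider a sequence of problems, decoders and covariance matrices $\Sigma$ with $0<S(\Sigma)\to0$. Suppose that, for every $s>0$ and every sequence of pairs with $d=d_{ij}(\Sigma)>0$, there are numbers $h\to0$ such that*
$$\liminf\int f(x)^2\big[q(x,sd)+q(x-h,-sd)\big]\,dx\ge2aQ(s).\tag{12}$$
*Then the error probability is at least $(1-o(1))\Lambda(\Sigma)$.*

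*Proof.* Fix $L>0$. Let $\mathcal A_{ij}$ be the event that $i,j$ are misordered and $|X_i-X_j|\le Ld_{ij}$. Among pairs with $d_{ij}>0$, choose one that minimizes
$$\frac{\Pr(\mathcal A_{ij})}{d}=\int_0^L\!\!\int f(x)\big[f(x+sd)q(x,sd)+f(x-sd)q(x,-sd)\big]\,dx\,ds.$$
For fixed $s$, replace $x$ by $x-h$ in the second term. Translation is continuous in $L^2$, so both products of densities converge to $f^2$ in $L^1$. By (12) and Fatou's lemma, the ratio has lower limit at least $2a\int_0^LQ$.

For distinct pairs, $f\le M$ gives $\Pr(\mathcal A_{ij}\cap\mathcal A_{kl})\le(2ML)^2d_{ij}d_{kl}$. If the pairs overlap, condition on the shared entry to see this. By Bonferroni's inequality, the error probability is at least
$$\Big(2a\int_0^LQ(s)\,ds-o(1)\Big)S(\Sigma)-2M^2L^2S(\Sigma)^2.$$
Divide by $S(\Sigma)$, take the lower limit, and let $L\to\infty$, using $2\int_0^\infty Q=\sqrt{2/\pi}$. ∎

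Below, a prime on a vector deletes its entries $i$ and $j$.

**Lemma 3.** *Let $s,d>0$ and let $\mathbf z\in\mathbb R^n$ satisfy $z_i-z_j=2sd$. For every decoder and every $x$,*
$$q(x,sd)+q(x-z_j,-sd)\ge1-{\rm TV}\big((\mathbf X',\mathbf N),(\mathbf X'+\mathbf z',\mathbf N-\mathbf z)\big).\tag{13}$$
*If $\mathbf z=K\boldsymbol\xi$ and $\boldsymbol\xi^TK\boldsymbol\xi\le4s^2$, the right side is at least*
$$2Q(s)-\Big(\sum_kH(z_k)^2\Big)^{1/2}.\tag{14}$$

*Proof.* The left side is the sum of the two error probabilities of a test between $(X_i,X_j)=(x+sd,x)$ and $(X_i,X_j)=(x+sd-z_i,x-z_j)$. Under the first hypothesis, $\mathbf Y$ is a fixed function of $(\mathbf X',\mathbf N)$. Under the second, it is the same function of $(\mathbf X'+\mathbf z',\mathbf N-\mathbf z)$. This proves (13).

For (14), we have ${\rm TV}(\mathbf N,\mathbf N-\mathbf z)\le1-2Q(s)$. Subadditivity of squared Hellinger distance gives ${\rm TV}(\mathbf X',\mathbf X'+\mathbf z')^2\le\sum_kH(z_k)^2$. ∎

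### C. Lower bounds for linear decoders

Fix a pair with $d=d_{ij}(\Sigma_v)>0$. A linear decoder places $i$ before $j$ exactly when $U=\boldsymbol\alpha^T\mathbf Y+b_0\le0$, for some $\boldsymbol\alpha$ and $b_0$.

If $\boldsymbol\alpha\ne\mathbf 0$, write $\boldsymbol\alpha=(\lambda/d)\mathbf e+\mathbf g$ with $g_i=0$. After multiplying $U$ by a positive constant,
$$U=\lambda D/d+\Xi,\qquad \Xi=\mathbf g^T\mathbf X+\boldsymbol\alpha^T\mathbf N+b_0,\qquad \lambda^2+\operatorname{Var}\Xi=1.\tag{15}$$
The variable $\Xi$ does not involve $X_i$.

**Lemma 4.** *Suppose $\varepsilon=\varepsilon(\Sigma_v)\to0$. Then, eventually, every $\Xi$ as in (15) has density at most $C$. Moreover, every sequence of linear decoders satisfies (12) with $\Sigma=\Sigma_v$ and $h=0$.*

*Proof.* Let $\mathcal B=\{j\}\cup\{k:|g_k|>\sqrt\varepsilon\}$. Split $\mathbf g=\mathbf g^{(1)}+\mathbf g^{(2)}$ into its parts on and off $\mathcal B$. Since $v|\mathbf g|^2\le1$, we have $\|\mathbf g^{(1)}\|_1\le\sqrt\varepsilon+1/(v\sqrt\varepsilon)$.

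Let $\omega$ be the standard deviation of $\Xi_2=(\mathbf g^{(2)})^T\mathbf X+\boldsymbol\alpha^T\mathbf N$. Apply (7) to $\mathbf g^{(2)}$ and $\mathbf p=(\lambda/d)\mathbf e+\mathbf g^{(1)}$. The triangle inequality then gives
$$\omega\ge|\lambda|-\varepsilon\|\mathbf g^{(1)}\|_1\ge|\lambda|-\varepsilon^{3/2}-\sqrt\varepsilon/v.\tag{16}$$
As $\omega^2\le\operatorname{Var}\Xi=1-\lambda^2$, eventually $\operatorname{Var}\Xi\ge1/4$.

By [14, Theorem 1.2], if independent variables have densities at most $M_0$, then any linear combination whose coefficient vector has unit length has density at most $\sqrt2M_0$. Apply this to the variables $X_k/\sqrt v$ and the standardized Gaussian term. This proves the density bound.

We turn to (12). If $\boldsymbol\alpha=\mathbf 0$, the two errors sum to one. Otherwise,
$$q(x,sd)+q(x,-sd)\ge1-\Pr\big(|\Xi|\le|\lambda|s\,\big|\,X_j=x\big).$$
By passing to subsequences, it suffices to treat two cases.

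*Case 1: $\lambda\to0$.* The last probability, integrated against $f^2$, is at most $M\Pr(|\Xi|\le|\lambda|s)$. This tends to zero by the density bound.

*Case 2: $|\lambda|$ is bounded away from zero.* By (16), $|\lambda|/\omega\le1+o(1)$. The entries of $\mathbf g^{(2)}$ are at most $\sqrt\varepsilon$ in absolute value, so Lindeberg's theorem gives $\Xi_2/\omega\Rightarrow\mathcal N(0,1)$. The distribution functions converge uniformly. Hence every interval of length $2|\lambda|s$ contains $\Xi_2$ with probability at most $1-2Q(s)+o(1)$. Conditioning on the entries of $\mathbf X$ in $\mathcal B$, which are independent of $\Xi_2$, proves (12). ∎

**Lemma 5.** *Let $n\to\infty$ through even values. Suppose that $\varepsilon(\Sigma_v)\to0$, that $d_{ij}(\Sigma_v)=d$ for all pairs of opposite parity, and that $n^2d\to\infty$. Then $P_{\rm lin}\to1$.*

*Proof.* Take any sequence of linear decoders. Fix $m>0$ and put $\delta=m/(n^2d)\to0$. Call a pair *close* if $|X_i-X_j|\le m/n^2=\delta d$, and let $R$ count the close pairs of opposite parity.

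The expected number of overlapping close pairs is at most $n^3(2Mm/n^2)^2=o(1)$. Also $\mathbb ER\to am/2$ and $\operatorname{Var}R\le\mathbb ER+o(1)$. Let $\mathcal G$ be the event that all close pairs are disjoint and $am/4\le R\le am$. Chebyshev's inequality gives
$$\Pr(\mathcal G^c)\le\frac{8}{am}+o(1).$$

On $\mathcal G$, we may swap the two data values within any subset of the $R$ pairs, leaving $\mathbf N$ unchanged. These $2^R$ operations preserve the set of close pairs. By exchangeability, they also preserve the law of $(\mathbf X,\mathbf N)$ given that set.

Let $\mathcal G_1\subseteq\mathcal G$ be the event that the decisions on the $R$ pairs are the same for all $2^R$ configurations. This event is invariant under the swaps. On it, at most one of the configurations is decoded correctly. Therefore
$$\Pr(\text{correct},\mathcal G_1)\le2^{-am/4}.$$

It remains to bound $\Pr(\mathcal G\setminus\mathcal G_1)$. Decisions with $\boldsymbol\alpha=\mathbf 0$ never change. For the others, (15) and $d\le\sqrt{2v}$ give $\|\boldsymbol\alpha\|_\infty\le1/d+1/\sqrt v\le3/d$. The swaps move $\mathbf X$ by at most $2am\delta d$ in $\ell^1$, so they change $U$ by at most $6am\delta$. The decision on a close pair can thus change only if $|\Xi|\le(6am+1)\delta$.

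Condition on everything but $X_i$ and use the density bound in Lemma 4. A union bound gives
$$\Pr(\mathcal G\setminus\mathcal G_1)\le\frac{n^2}{4}\cdot\frac{2Mm}{n^2}\cdot C(6am+1)\delta\to0.$$
The success probability therefore has upper limit at most $2^{-am/4}+8/(am)$. Let $m\to\infty$. ∎

## Appendix B: Proof of Theorem 1

**Part (a).** Suppose $\Lambda(\Sigma_v)\to0$. Then $\varepsilon(\Sigma_v)\to0$ by (6). Lemma 1 with $\psi$ the identity gives the upper bound, and Lemmas 2 and 4 give the lower bound.

The lower bound holds along every such sequence. Hence there is $\eta>0$ such that $P_{\rm lin}\ge\Lambda(\Sigma_v)/2$ whenever $n\ge1/\eta$ and $\Lambda(\Sigma_v)\le\eta$. By (9), $P_{\rm lin}\to0$ forces $\Lambda(\Sigma_v)\to0$.

**Part (b).** Suppose $\Lambda(\Sigma_{1/J})\to0$. Then $S(\Sigma_v)\to0$ by (2). Lemma 1 and (2), with $\theta\le1/J+\eta$, give
$$\limsup \frac{P_{\rm opt}}{\Lambda(\Sigma_{1/J})}\le\sqrt{1+\eta J}$$
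for every $\eta>0$. This is the upper bound.

For the lower bound, fix $s>0$, take $\theta=1/J$ in (8), and set
$$\boldsymbol\xi=\frac{2s}{d}(\mathbf e-\boldsymbol\gamma),\qquad \mathbf z=K\boldsymbol\xi=\frac{2s}{d}\Sigma_\theta\mathbf e.\tag{17}$$
Then
$$z_i-z_j=2sd,\qquad \frac{|\mathbf z|^2}{\theta}+\boldsymbol\xi^TK\boldsymbol\xi=4s^2,\qquad \|\mathbf z\|_\infty\le2s\,\varepsilon(\Sigma_\theta).\tag{18}$$
By (6), $\|\mathbf z\|_\infty\to0$.

We use local asymptotic normality of location families [8, Ch. VI], [9, Ch. II]. It states that if $J<\infty$, $\max_k|z_k|\to0$ and $\sum_kz_k^2=O(1)$, then
$$\sum_k\log\frac{f(X_k-z_k)}{f(X_k)}=-\sum_kz_k\frac{f'}{f}(X_k)-\frac J2\sum_kz_k^2+o_P(1).$$
The Gaussian part of the log-likelihood ratio in (13) is $-\boldsymbol\xi^T\mathbf N-\boldsymbol\xi^TK\boldsymbol\xi/2$. Since $z_i,z_j\to0$, (18) gives $J|\mathbf z'|^2+\boldsymbol\xi^TK\boldsymbol\xi\to4s^2$.

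By Lindeberg's theorem, the full log-likelihood ratio $\mathcal L$ converges in distribution to $\mathcal N(-2s^2,4s^2)$ under the law of $(\mathbf X',\mathbf N)$. The right side of (13) is therefore
$$\mathbb E\min\{1,\exp\mathcal L\}\to2Q(s).$$
So (12) holds with $h=z_j$ for any decoders, and Lemma 2 gives $P_{\rm opt}\ge(1-o(1))\Lambda(\Sigma_{1/J})$. The necessity of $\Lambda(\Sigma_{1/J})\to0$ follows from (9) as in part (a). ∎

## Appendix C: Proof of Theorem 2

**Part (a).** For $0<\eta\le v$, put $\theta=\eta n^{1-1/\beta}$ and define $\mathbf z$ by (17). By (18), $\boldsymbol\xi^TK\boldsymbol\xi\le4s^2$ and $|\mathbf z|^2\le4s^2\theta\le4s^2\eta$. Hölder's inequality gives
$$\sum_kH(z_k)^2\le Cn^{1-\beta}|\mathbf z|^{2\beta}\le C(4s^2\eta)^\beta.$$
By (14) and Lemma 2, $P_{\rm opt}\ge(1-o(1))\Lambda(\Sigma_\theta)$ along every sequence with $\eta\to0$ and $\Lambda(\Sigma_\theta)\to0$, whatever the dimensions.

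Consequently, for some fixed $\eta$, we have $P_{\rm opt}\ge\Lambda(\Sigma_\theta)/2$ whenever $\Lambda(\Sigma_\theta)\le\eta$. By (9) and (2), for all $n$ and $K$,
$$P_{\rm opt}\ge\tfrac12\min\big\{\eta,\sqrt{\theta/v}\,\Lambda(\Sigma_v)\big\}.$$
Lemma 1 gives $P_{\rm lin}\le\min\{1,C\Lambda(\Sigma_v)\}$, and the claim follows.

**Part (b).** Take (3) with $\kappa=mn^{-3/2}$ and $m$ fixed. By (4) and Lemma 1, every admissible $\psi$ gives
$$\limsup_{n\to\infty}P_{\rm opt}\le am\sqrt{\theta/(2\pi)}.$$
Since $J=\infty$, $\theta$ can be arbitrarily small. Thus $P_{\rm opt}\to0$ for each fixed $m$.

We can therefore let $m=m_n\le n$ tend to infinity slowly enough that $P_{\rm opt}\to0$ still holds. Along this sequence, $\varepsilon(\Sigma_v)^2\le2v/n$, and pairs of opposite parity have $n^2d_{ij}(\Sigma_v)\sim2m_n\sqrt v\to\infty$. Lemma 5 gives $P_{\rm lin}\to1$. ∎

## Appendix D: Proof of Theorem 3

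**Part (a).** Take a balanced sequence with $S(K)\to0$. For a pair with $d=d_{ij}(K)>0$, let $\boldsymbol\xi=2s\mathbf e/d$ and $\mathbf z=K\boldsymbol\xi$. Then $z_i-z_j=2sd$ and $\boldsymbol\xi^TK\boldsymbol\xi=4s^2$. Because the noise is balanced,
$$z_k=\frac{2s}{d}\operatorname{Cov}(N_k-\bar N,\,N_i-N_j).$$
By Cauchy–Schwarz and (5), $\|\mathbf z\|_1\le4sS(K)/n$. Hence
$$\sum_kH(z_k)^2\le C\sum_k\sqrt{|z_k|}\le C\sqrt{n\|\mathbf z\|_1}\le C\sqrt{4sS(K)}\to0.$$
By (14) and Lemma 2, $P_{\rm opt}\ge(1-o(1))\Lambda(K)$. The sequence was arbitrary, so (9) gives $P_{\rm opt}\ge\frac12\min\{\eta,\Lambda(K)\}$ for some $\eta>0$ and all balanced $K$. Together with (1), these bounds prove part (a).

**Part (b).** We find scales at which a shift of the data can be estimated very accurately, and place the noise just below those scales.

*Step 1: smoothing.* Let $V=\sum_{m\ge0}2^{-m}L_m$, where the $L_m$ are i.i.d. with density $\frac12\exp(-|x|)$. Let $f_\rho$ be the density of $X_1+\rho V$, with $V$ independent of $X_1$, and let $J_\rho$ be its Fisher information.

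Then $f_\rho=f_{\rho/2}*g_\rho$, where $g_\rho$ is the Laplace density of scale $\rho$. Thus $f_\rho$ is smooth and positive. Since $|g_\rho'|=g_\rho/\rho$ almost everywhere,
$$|f_\rho'|\le\frac{f_\rho}{\rho},\qquad \rho^2J_\rho\le1,\qquad \int\frac{(f_\rho'')^2}{f_\rho}\le\frac{J_{\rho/2}}{\rho^2}.\tag{19}$$
For the last bound, use $|f_\rho''|\le(|f_{\rho/2}'|*g_\rho)/\rho$ and the Cauchy–Schwarz inequality
$$(|f_{\rho/2}'|*g_\rho)^2\le f_\rho\cdot\Big(\frac{(f_{\rho/2}')^2}{f_{\rho/2}}*g_\rho\Big).$$

*Step 2: choosing the scales.* We claim that $\rho^{3/2}J_\rho$ is unbounded on $(0,1]$. Suppose not. The density $f_\rho$ is a mixture of translates of $f_{\rho/2}$, so convexity of squared Hellinger distance gives
$$\big\|\sqrt{f_\rho}-\sqrt{f_{\rho/2}}\big\|_2^2\le\tfrac14\rho^2\,\mathbb E[L_0^2]\,J_{\rho/2}=O(\rho^{1/2}).$$
Since $f_\rho\to f$ in $L^1$, summing over dyadic scales gives $\|\sqrt{f_\rho}-\sqrt f\|_2=O(\rho^{1/4})$. For $0<h\le1$, it follows that
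$$H(h)\le2\big\|\sqrt{f_h}-\sqrt f\big\|_2+h\sqrt{J_h}/2=O(h^{1/4}).$$
This contradicts the hypothesis of (b) and proves the claim.

If $J_{\rho/2}>8J_\rho$, replace $\rho$ by $\rho/2$. This increases $\rho^{3/2}J_\rho$ and at least doubles $\rho^2J_\rho$, so by (19) it can be repeated only finitely often. We obtain a sequence of scales $\rho\le1$ with
$$J_{\rho/2}\le8J_\rho,\qquad b:=(\rho^{3/2}J_\rho)^{1/3}\to\infty.$$
Choose even $n$ with $n^2\rho\sim b$, and let $\tau=b^{1/4}/n^2$. Then $n\to\infty$, $b=O(n^2)$, and
$$n^2\tau\to\infty,\qquad n\tau^2\to0,\qquad \frac\tau\rho\to0,\qquad \frac{n^2\tau^2}{\rho}\to0,\qquad \frac{n^3}{J_\rho}\to0.\tag{20}$$
Take $\mathbf N=T\mathbf u$, with $u_k=(-1)^k$ and $T\sim\mathcal N(0,\tau^2)$. Its covariance is circulant.

*Step 3: linear decoders fail.* Here $\Sigma_v=v\tau^2\mathbf u\mathbf u^T/(v+n\tau^2)$. So $\varepsilon(\Sigma_v)\le\tau\to0$, and pairs of opposite parity have $d_{ij}(\Sigma_v)\sim2\tau$. By (20) and Lemma 5, $P_{\rm lin}\to1$.

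*Step 4: a nonlinear decoder succeeds.* Let
$$\phi=-\frac{f_\rho'}{J_\rho f_\rho},\qquad \mu(t)=\int\phi(x)f_\rho(x-t)\,dx.$$
The function $\phi$ is bounded, $\mu(0)=0$ and $\mu'(0)=1$. For $|t|\le\rho$, the first bound in (19) gives $f_\rho(x-t)\le3f_\rho(x)$. Cauchy–Schwarz and the last bound in (19) then give
$$\int\phi(x)^2f_\rho(x-t)\,dx\le\frac3{J_\rho},\qquad |\mu''(t)|\le\Big(\frac3{J_\rho}\cdot\frac{8J_\rho}{\rho^2}\Big)^{1/2}\le\frac5\rho.$$

The decoder draws independent copies $V_1,\dots,V_n$ of $V$ and computes
$$\hat T=\frac1n\sum_ku_k\,\phi(Y_k+\rho V_k).$$
Given $T=t$ with $|t|\le\rho$, the summands are independent with means $u_k\mu(u_kt)$. Hence $\hat T$ has bias at most $3t^2/\rho$ in absolute value and variance at most $3/(nJ_\rho)$. By (20), $\Pr(|T|>\rho)\to0$ and $n^2|\hat T-T|\to0$ in probability.

Sorting $\mathbf Y-\hat T\mathbf u$ succeeds if all gaps of $\mathbf X$ exceed $2|\hat T-T|$. For every $\delta>0$, the smallest gap is at most $\delta/n^2$ with probability at most $a\delta$. So the error probability tends to zero. A randomized decoder cannot beat the optimal one, and hence $P_{\rm opt}\to0$. ∎

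## Appendix E: Proof of Proposition 1

Take a sequence in the class with $S(K)\to0$. Since $d_{ij}(K)^2\ge2\lambda_{\min}(K)$, all eigenvalues of $K$ tend to zero.

Fix $\eta\in(0,1)$ and put $\rho^2=\eta\lambda_{\min}(K)$. Write $\mathbf N=\mathbf N_0+\rho\mathbf Z$, where $\mathbf Z$ is standard Gaussian and $\mathbf N_0$ is an independent Gaussian vector with covariance $K-\rho^2I\succeq(1-\eta)K$. Let $d=d_{ij}(K)$ and $\mathbf z=2sK\mathbf e/d$. Then
$$|\mathbf z|^2\le4s^2\lambda_{\max}(K)=O(\rho^2),\qquad \mathbf z^T(K-\rho^2I)^{-1}\mathbf z\le\frac{4s^2}{1-\eta}.$$
Condition on $(Z_i,Z_j)$ and repeat the proof of Lemma 3 with $(\mathbf X'+\rho\mathbf Z',\mathbf N_0)$ in place of $(\mathbf X',\mathbf N)$. This gives
$$q(x,sd)+q(x-z_j,-sd)\ge2Q\Big(\frac{s}{\sqrt{1-\eta}}\Big)-\frac{|\mathbf z|}{2}\sqrt{\tilde J_\rho},\tag{21}$$
where $\tilde J_\rho$ is the Fisher information of $X_1+\rho Z_1$.

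We have $\rho^2\tilde J_\rho=\mathbb E W^2$, where $W=\mathbb E[Z_1\mid X_1+\rho Z_1]$. As $\rho\to0$,
$$\mathbb E|W|\le\mathbb E\big[|Z_1|\,\|f(\cdot-\rho Z_1)-f\|_1\big]\to0,$$
while $\mathbb EW^4\le3$. Thus $\mathbb EW^2\to0$, and the last term of (21) vanishes.

Since $\eta$ is arbitrary, (12) holds with $h=z_j$. Lemma 2 gives $P_{\rm opt}\ge(1-o(1))\Lambda(K)$, and (1) and (9) complete the proof. ∎
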